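# Approximate Incidence Systems and the Optimal Error of Dictionary Learning on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse representation of $m$ data points in $\mathbb R^d$ by a dictionary of $n$ vectors is a realization of a *pinned subspace-incidence system*. For random data, an exact realization requires $n\ge \frac{d-s}{d-1}m$. This paper determines what smaller dictionaries can achieve when error is allowed.

Let the data be standard Gaussian and let $n/m\to\alpha\in(0,1)$. In high dimension, where $s\to\infty$, $s\log(n/s)/d\to R$ and $n/s$ outgrows every power of $\log n$, the least mean squared error converges to the root $\Delta<1-\alpha$ of
$$(1-\alpha)\log\frac{1-\alpha}{\Delta}+\alpha\log\frac{\alpha}{1-\Delta}=2R .$$
A polynomial-time alternating algorithm comes arbitrarily close to this global optimum. When $d$ and $s$ are fixed and $\alpha<\frac{d-s}{d-1}$, the least root mean squared error is $m^{-\gamma+o(1)}$, where $\gamma=\frac{s-\alpha}{d-s-\alpha(d-1)}$.

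## 1 Introduction

A *pinned subspace-incidence system* attaches a fixed vector of $\mathbb R^d$, called a *pin*, to each hyperedge of a hypergraph. To realize it is to place the vertices in $\mathbb R^d$ so that the span of each hyperedge contains its pin.

Sitharam, Tarifi and Wang [18] used these systems to study *dictionary learning*. There the pins are $m$ data points, the vertices are $n$ dictionary vectors, and each hyperedge lists the $s$ vectors that represent one data point. They asked how small a dictionary can be for random data. They obtained the bound $n\ge\frac{d-s}{d-1}m$ and described a construction that meets it.

That bound concerns exact representation, and for $s\ll d$ it allows almost no saving over storing the data. In practice, dictionaries are fitted by minimizing a squared error. The corresponding question is how well a dictionary of a given size can fit data that have no structure. Its answer is the baseline against which a fit to real data should be judged. It is also the value of a nonconvex problem over all hypergraphs and all their realizations, and dictionary learning is NP-hard in the worst case [22].

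Previous work on approximating unstructured signals treats a dictionary chosen *before* the data are seen. It includes covering bounds [1, 8, 13], replica calculations [14] and sparse regression codes [24]. Generalization bounds for learned dictionaries [23] apply when $m$ is much larger than $n$. We know of no earlier result that determines the optimal error when $n$ is proportional to $m$.

## 2 Contributions

We determine the optimal error for Gaussian data in two regimes (Theorem 7).

- In high dimension we find its exact limit. The lower bound comes from a tube inequality for the variety of realizable pins.
- We give a polynomial-time algorithm that approaches this limit. It adds one incidence at a time and refits the dictionary by ridge regression. Its analysis compares the information the algorithm has used with the error it has removed.
- In fixed dimension we find the exact exponent of the error. The optimal hypergraphs are assembled from long paths.

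Both answers are instances of one formula. Let $\mathrm{exc}=m(d-s)-n(d-1)$ be the number of incidence constraints minus the number of degrees of freedom, as counted in [18]. With $\mathrm{kl}$ denoting binary relative entropy, the optimal mean squared error $\mathrm{err}$ satisfies
$$\frac{md}{2}\,\mathrm{kl}\Big(\frac{\mathrm{exc}}{md}\,\Big\|\,\mathrm{err}\Big)=(1+o(1))\log\frac{\binom ns^m}{n!}.$$
The right side is, to leading order, the logarithm of the number of hypergraphs. Section 6 converts these results into tight bounds on dictionary size.

Several ideas come from elsewhere. The two steps of the algorithm descend from the method of optimal directions [3] and matching pursuit [10]. Building a near-optimum in small increments follows the spin glass algorithms of Subag [20] and Montanari [11]. Lemma 3 adapts Gray's comparison of complex tubes [4], and Lemma 8 uses random characteristics [19]. Section 5.4 uses the energy method of geometric measure theory. From [18] we use only the formulation and the dimension count.

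## 3 Preliminaries

The data matrix $X=[x_1\dots x_m]\in\mathbb R^{d\times m}$ has independent $N(0,1)$ entries, and $N=md$. Dictionary vectors are indexed by a set $V$ of size $n$, and data points by a disjoint set $E$ of size $m$.

**Definition 1 (Optimal error).**
$$\mathrm{err}(X)=\inf\ \tfrac1N\|X-D\Theta\|_F^2,$$
where $D\in\mathbb R^{d\times n}$ is arbitrary and $\Theta\in\mathbb R^{n\times m}$ has at most $s$ nonzero entries in each column. The column supports form the *underlying hypergraph*.

**Definition 2 (Regimes).** Let $m\to\infty$ and $n/m\to\alpha\in(0,1)$, and put $\ell=\log(n/s)$.

- In the *high-dimensional regime*, $s\to\infty$, $\ell/\log\log n\to\infty$ and $s\ell/d\to R\in(0,\infty)$.
- In the *fixed-dimensional regime*, $2\le s<d$ are constants and $\alpha<\frac{d-s}{d-1}$.

We write $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and "whp" means with probability tending to $1$. For matrices, $\|\cdot\|$ is the operator norm. We use the following known facts.

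**(A)** If $x<p=\frac a{a+b}$, then $\mathbb P(\mathrm{Beta}(a,b)\le x)\le e^{-(a+b)\mathrm{kl}(p\|x)}$. This is Chernoff's bound for the event $(1-x)\Gamma_a\le x\Gamma_b$, with independent Gamma variables.

**(B)** Any $P\ge K$ real polynomials of degree at most $2$ in $K$ variables have at most $(CP/K)^K$ sign patterns [16, 25].

**(C)** Every law $\nu$ satisfies $W_2^2(\nu,N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\nu\|N(0,\Sigma))$, where $W_2$ is the quadratic transport distance [21].

**(D)** Let $f_1,\dots,f_k$ be i.i.d. in a separable Hilbert space, with $|f_i|^2\le L$ and $\|\mathbb Ef_i\otimes f_i\|\le\mu$. Then $\|\sum f_i\otimes f_i\|\le2k\mu$ with probability at least $1-4k^2e^{-k\mu/(24L)}$ [15, Lemma 1].

**(E)** For every $b$ and $\eta>0$ there is $\delta>0$ with the following property. Let a $b$-uniform hypergraph have nonnegative edge weights of total $W$, summing to at most $1$ at each vertex and at most $\delta$ at each pair of vertices. Then it has at least $(1-\eta)W$ disjoint edges [9].

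## 4 Algebraic Representation and Tube Estimates

For a fixed hypergraph, the realizable pins form the image of the bilinear map $(D,\Theta)\mapsto D\Theta$. We bound the probability that $X$ is close to this image. No bound on the entries of $D$ or $\Theta$ is needed.

### 4.1 Tubes Around Complex Cones

**Lemma 3.** *Let $\mathcal V\subset\mathbb C^M$ be an irreducible algebraic cone of dimension $k$. Let $Z$ be a standard complex Gaussian vector, and let $\Delta<1-k/M$. Then*
$$\mathbb P\big(\mathrm{dist}(Z,\mathcal V)^2\le\Delta|Z|^2\big)\le\deg\mathcal V\cdot e^{-M\,\mathrm{kl}(1-k/M\,\|\,\Delta)} .$$

*Proof.* Write $Z=y+\nu$ with $y$ a nearest point of $\mathcal V$. The tangent cone at $y$ is a complex cone of dimension $k$ [2], and $\mathrm{Re}\langle\nu,\cdot\rangle\le0$ on it. Hence $\nu$ is orthogonal to it. The pairs $(y,\nu)$ with $y$ singular therefore form a semialgebraic set of real dimension at most $2(k-1)+2(M-k)<2M$. So $y$ is almost surely a smooth point.

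On the normal bundle of the smooth part, the map $(y,\nu)\mapsto y+\nu$ has Jacobian $\det(I-S_\nu)$, where $S_\nu$ is the shape operator. At a nearest point, $I-S_\nu\succeq0$. On a complex submanifold the eigenvalues of $S_\nu$ come in pairs $\pm\theta_i$. So at a nearest point the Jacobian is $\prod(1-\theta_i^2)\in[0,1]$.

Since $\mathcal V$ is a cone, $\nu\perp y$. By the area formula, the probability is at most
$$\int_{\mathcal V}\int_{\nu\perp T_y\mathcal V}\mathbf 1\big[|\nu|^2\le\Delta(|y|^2+|\nu|^2)\big]\,\pi^{-M}e^{-|y|^2-|\nu|^2}\,d\nu\,dy .$$
The inner integral depends only on $|y|$. In every ball about $0$, the volume of $\mathcal V$ is $\deg\mathcal V$ times that of $\mathbb C^k$ [2]. So the expression equals $\deg\mathcal V\cdot\mathbb P(\mathrm{Beta}(M-k,k)\le\Delta)$. Apply (A). ∎

### 4.2 Thin Tubes in Fixed Dimension

**Lemma 4.** *In the fixed-dimensional regime, uniformly for $0<\epsilon<1$,*
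$$\mathbb P(\mathrm{err}(X)<\epsilon^2)\le o(1)+(C\log m)^{N}\,m^{ms-n}\,\epsilon^{\,m(d-s)-n(d-1)} .$$

*Proof.* Suppose $\|X-D\Theta\|_F<\epsilon\sqrt N$. Give each data point $s$ slots, each holding a vertex and a possibly zero coefficient. After duplicating dictionary vectors, we may assume that all $n$ vertices occur. Up to renaming the vertices, there are at most $n^{ms}/n!\le e^nm^{ms-n}$ ways to fill the slots with vertices.

Fix one of them. After a perturbation and rescaling, every dictionary vector has first coordinate $1$. The entries of $D\Theta$ are then polynomials of degree at most $2$ in $K=n(d-1)+ms$ variables.

Whp all entries of $X$ lie in $[-\log m,\log m]$. Clip the entries of $D\Theta$ to this interval and round them to $\epsilon\mathbb Z$. The result is within $2\epsilon\sqrt N$ of $X$. It is determined by the signs of $O(N\epsilon^{-1}\log m)$ polynomials, so by (B) it takes at most $(C\epsilon^{-1}\log m)^K$ values. A ball of radius $2\epsilon\sqrt N$ has Gaussian measure at most $(C\epsilon)^N$, and $N-K=m(d-s)-n(d-1)$. ∎

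## 5 Characterization of the Optimal Error

### 5.1 Required Property of Gaussian Configurations

The algorithm will look for dictionary vectors that are well aligned with residuals. This section shows that Gaussian configurations have many aligned pairs, and that an arbitrary perturbation causes only a *quadratic* loss.

Let $\tau$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. Its density is proportional to $(1-\tau^2)^{(d-3)/2}$. Put $q(\kappa)=\mathbb P(|\tau|\ge\kappa)$.

**Definition 5.** A *$\kappa$-plan* is a probability distribution $\pi$ on $V\times E$ with uniform marginals and with $\pi(v,e)\le\frac{\log^3n}{q(\kappa)nm}$. For a family $b=(b_i)_{i\in V\cup E}$ of vectors in $\mathbb R^d$, put
$$\|b\|^2=\frac1n\sum_v|b_v|^2+\frac1m\sum_e|b_e|^2,\qquad \mathrm{val}(b)=\max_{\kappa\text{-plans }\pi}\ \sum_{v,e}\pi(v,e)\,|\langle b_v,b_e\rangle| .$$

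**Lemma 6.** *Suppose $\kappa\to0$, $d\kappa^2\to\infty$ and $nq(\kappa)\kappa^2/\log^2n\to\infty$. Let $a$ be a family which, as a $d\times(n+m)$ matrix, has independent $N(0,K/d)$ rows, where $\|K\|=O(1)$. For every random family $b$, with any dependence on $a$,*
$$\mathbb E\Big[\|b\|^2-\frac2\kappa\mathrm{val}(b)\Big]\le C\,\mathbb E\|b-a\|^2+\frac Cn\sum_i(K_{ii}-1)^2+o(1).$$
*Here $C$ is absolute. The $o(1)$ does not depend on $b$, and depends on $K$ only through the bound on $\|K\|$.*

*Proof.* Write $q=q(\kappa)$. Take subsets $V'\subset V$ and $E'\subset E$ of sizes $n'=\lceil n/\log n\rceil$ and $m'=\lceil m/\log n\rceil$. Define $\|\cdot\|'$ and $\mathrm{val}'$ on these subsets in the same way, with the bound $\pi\le2/(qn'm')$.

*Step 1.* Let $u=(u_i)$ be independent uniform unit vectors. We claim that
$$\mathbb E\Big[\|b\|'^2-\frac2\kappa\mathrm{val}'(b)\Big]\le6\,\mathbb E\|b-u\|'^2+o(1).\tag1$$
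Let $A(x,y)=q^{-1}\mathrm{sgn}\langle x,y\rangle\,\mathbf 1[|\langle x,y\rangle|\ge\kappa]$ and $A_{ve}=A(u_v,u_e)$. Define a self-adjoint operator on families by
$$(\mathcal Ab)_v=\frac1{m'}\sum_eA_{ve}b_e,\qquad(\mathcal Ab)_e=\frac1{n'}\sum_vA_{ve}b_v .$$
The following three properties hold whp.

(i) *For some $\epsilon=o(1)$, every row of $(A_{ve})$ has $(1\pm\epsilon)qm'$ nonzero entries and every column has $(1\pm\epsilon)qn'$.* These counts are binomial, with means much larger than $\log n$.

(ii) *$\|\mathcal Au-\kappa u\|'=o(\kappa)$.* Beyond $\kappa$, the density of $\tau$ decays at exponential rate at least $(d-3)\kappa$. So $\bar\kappa=\mathbb E[\,|\tau|\mid|\tau|\ge\kappa]$ equals $(1+o(1))\kappa$. Given $u_i$, the vector $(\mathcal Au)_i$ has mean $\bar\kappa u_i$ and total variance at most $1/(qn')=o(\kappa^2)$.

(iii) *$\|\mathcal A\|\le4\kappa$.* Consider the integral operator with kernel $A$ on the sphere. It kills constants. By the Funk–Hecke formula, its other eigenvalues have modulus at most $\mathbb E[\,|P_r(\tau)|\mid|\tau|\ge\kappa]$, where $P_r$, $r\ge1$, are the normalized Gegenbauer polynomials. Laplace's formula reads $P_r(\tau)=\mathbb E(\tau+i\sqrt{1-\tau^2}\,\theta)^r$, with $\theta$ a coordinate of a uniform point of $S^{d-2}$. It gives $|P_r(\tau)|\le|\tau|+(d-1)^{-1/2}$. So the integral operator has norm at most $2\kappa$.

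Apply (D) to the functions $A(u_v,\cdot)$, which have squared norm $1/q$. Whp their Gram matrix has norm at most $8n'\kappa^2$. Given the $u_v$, the columns of $(A_{ve})$ are i.i.d., and this Gram matrix is their second moment. Replace by zero each column of squared norm above $2n'/q$; by (i), whp there is none. A second use of (D) gives $\|(A_{ve})\|^2\le16n'm'\kappa^2$, which is (iii).

Assume (i)–(iii). The weights $(1-2\epsilon)|A_{ve}|/(n'm')$ fall short of each uniform marginal by a fraction between $\epsilon$ and $3\epsilon$. Add to each weight the product of its row and column deficits, divided by the total deficit. This adds at most $9\epsilon/(n'm')$ and gives an admissible distribution.

Put $\mathcal B=(1-2\epsilon)\mathcal A/\kappa-I$ and $f=b-u$. Then $\|\mathcal B\|\le5$ and $\|\mathcal Bu\|'=o(1)$, so
$$\|b\|'^2-\tfrac2\kappa\mathrm{val}'(b)\le-(b,\mathcal Bb)=-(u+2f,\mathcal Bu)-(f,\mathcal Bf)\le o(1)+6\|f\|'^2 .$$
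When (i)–(iii) fail, the left side is at most $4+2\|f\|'^2$. This proves (1).

*Step 2.* Choose $V'$ and $E'$ uniformly at random. Averaging admissible distributions over this choice gives a $\kappa$-plan. So $\mathrm{val}(b)$ is at least the average of $\mathrm{val}'(b)$, while $\|\cdot\|^2$ is the average of $\|\cdot\|'^2$.

Let $K'$ be the principal submatrix of $K$ on $V'\cup E'$. On an extended probability space, the restriction of $a$ equals $gK'^{1/2}$, where $g$ has independent $N(0,1/d)$ entries. Then
$$\mathbb E\sum_i|a_i-g_i|^2=\|K'^{1/2}-I\|_F^2\le\|K'-I\|_F^2 .$$
A diagonal entry of $K$ survives in $K'$ with probability at most $2/\log n$, and an off-diagonal entry with probability at most $4/\log^2n$. Since $\|K\|_F^2=O(n)$, on average
$$\mathbb E\|a-g\|'^2\le\frac2n\sum_i(K_{ii}-1)^2+o(1).$$
The vectors $u_i=g_i/|g_i|$ are independent and uniform, and $\mathbb E\|g-u\|'^2=o(1)$. Now apply (1). ∎

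### 5.2 Characterizing the Error

Let $\Delta^*=\Delta^*(\alpha,R)$ be the unique root in $(0,1-\alpha)$ of $\mathrm{kl}(1-\alpha\,\|\,\Delta)=2R$.

**Theorem 7 (main theorem).**

1. *In the high-dimensional regime, $\mathrm{err}(X)\to\Delta^*$ in probability. For each fixed $\eta>0$, a randomized algorithm using polynomially many arithmetic operations finds an admissible pair $(D,\Theta)$ with $\frac1N\mathbb E\|X-D\Theta\|_F^2\le\Delta^*+\eta+o(1)$.*
2. *In the fixed-dimensional regime, whp $\sqrt{\mathrm{err}(X)}=m^{-\gamma+o(1)}$, where*
$$\gamma=\frac{s-\alpha}{d-s-\alpha(d-1)} .$$

We prove the lower bounds here and the upper bounds in Sections 5.3 and 5.4. In part 1, the lower bound and the bound on expectations together give convergence in probability.

*Proof of the lower bounds.* For part 2, apply Lemma 4 with $\epsilon=m^{-\gamma'}$, where $\gamma'>\gamma$.

For part 1, discard a row if $d$ is odd. Pair the rows of $X$ to view it as a point of $\mathbb C^{N/2}$. For an $s$-uniform hypergraph $H$, let $\mathcal V_H$ be the closure of the set of products $D\Theta$, with $D\in\mathbb C^{(d/2)\times n}$ and complex $\Theta$ supported on $H$. It contains every real product supported on $H$.

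The cone $\mathcal V_H$ is the closure of a linear image of the Segre cone in $\mathbb C^{nd/2}\otimes\mathbb C^{ms}$. Linear maps do not increase degree [5]. Since $s=o(d)$,
$$\dim\mathcal V_H\le\frac{nd}2+ms=(\alpha+o(1))\frac N2,\qquad\deg\mathcal V_H\le\binom{nd/2+ms}{ms}=e^{o(N)} .$$
There are $\binom ns^m\le e^{(R+o(1))N}$ hypergraphs. Let $\Delta<\Delta^*$. By Lemma 3, the probability that some $\mathcal V_H$ is within squared distance $\Delta\|X\|_F^2$ of $X$ is at most
$$\exp\big(N\,[\,R-\tfrac12\mathrm{kl}(1-\alpha\|\Delta)+o(1)\,]\big)\to0 .$$
Finally, $\|X\|_F^2=(1+o(1))N$ whp. ∎

### 5.3 Meeting the Bound in High Dimension

Fix $\Delta\in(\Delta^*,1-\alpha)$ and $T\in(0,1)$. We attain expected error at most $1-(1-\Delta)T+o(1)$, which suffices for part 1. Constants may depend on $\alpha,R,\Delta,T$. All estimates are uniform in the step number.

#### 5.3.1 The schedule

Put $\beta=\alpha/(1-\Delta)\in(\alpha,1)$. For $0\le t<1$ put
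$$\lambda_t=(1-t)(\beta-\alpha t),\qquad z_t=(1-t)(1-\alpha t),\qquad w_t=\beta(z_t-\lambda_t)=\beta(1-\beta)(1-t).$$

Let $\mu$ be the Marchenko–Pastur law that is the limiting spectrum of $\Gamma^{\mathsf T}\Gamma$, for $\Gamma\in\mathbb R^{n\times m}$ with independent $N(0,1/m)$ entries. It has mass $1-\alpha$ at $0$, and the rest of its support is a compact subset of $(0,\infty)$. For $z>0$ put
$$\varphi(t,z)=\int\frac{d\mu(x)}{tx+z},\qquad\chi(t,z)=\alpha-1+z\varphi(t,z)>0 .$$
The Marchenko–Pastur equation says that $\varphi$ is the unique positive solution of
$$1-z\varphi=t\varphi\chi.\tag2$$
Substitution shows that $\varphi(t,z_t)=1/(1-t)$. Define
$$\psi_t=\varphi(t,\lambda_t),\qquad\xi_t=\psi_t-\frac1{1-t},\qquad\zeta_t=\chi(t,z_t)-\chi(t,\lambda_t)=1-\alpha t-\lambda_t\psi_t .$$
Since $\lambda_t<z_t$, we have $\xi_t>0$, and $\zeta_t>0$ for $t>0$. Direct calculation gives
$$\chi(t,z_t)+\dot z_t=-(1-\alpha t),\qquad\chi(t,\lambda_t)+\dot\lambda_t+\frac{\lambda_t}{1-t}=-\zeta_t.\tag3$$

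The information used up to time $t$ will be measured by
$$F(t)=\log\beta+\int\log\frac{tx+z_t}{tx+\lambda_t}\,d\mu(x).$$
By (2), $\partial_t\int\log(tx+z)\,d\mu=\varphi\chi$. Hence (3) gives
$$F'(t)=-\frac{1-\alpha t}{1-t}+\psi_t\Big(\zeta_t+\frac{\lambda_t}{1-t}\Big)=\xi_t\zeta_t .$$
Also $F(0)=0$, and since $\beta-\alpha=\beta\Delta$,
$$F(1^-)=\log\beta+(1-\alpha)\log\frac{1-\alpha}{\beta-\alpha}=\mathrm{kl}(1-\alpha\|\Delta)<2R .$$

Choose $c_0,c_1>0$ with $F(T)+c_0<c_1<2R$. Starting from $t_0=0$, put
$$\delta_j=\frac{c_1}{ms\,(F'(t_j)+c_0)},\qquad t_{j+1}=t_j+\delta_j,\qquad\omega_j^2=n\delta_j,\qquad\kappa_j^2=mF'(t_j)\delta_j .$$
Thus $\omega_j^2\asymp1/s$ and $\kappa_j^2\le c_1/s$. Let $k$ be the last index with $t_k\le T$. A Riemann sum gives $kc_1/(ms)=F(T)+c_0T+o(1)$. So $k\le(1-c)ms$ for some $c>0$.

Integrating the density of $\tau$ over $[\kappa_j,\kappa_j+d^{-1/2}]$ gives
$$\log\frac1{q(\kappa_j)}\le\frac{d\kappa_j^2}2+o(\ell)\le\Big(\frac{c_1}{2R}+o(1)\Big)\ell.\tag4$$
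So $nq(\kappa_j)/s$ outgrows every power of $\log n$. In particular, the bound $\rho_j$ on the entries of a $\kappa_j$-plan satisfies
$$\rho_j=\frac{\log^3n}{q(\kappa_j)nm}=o\Big(\frac1{ms}\Big).\tag5$$

#### 5.3.2 The algorithm

Start with $\Theta_0=0$. For $j=0,1,\dots,k$ do the following.

1. *Ridge regression.* With $\lambda=\lambda_{t_j}$, compute
$$B=(\Theta_j^{\mathsf T}\Theta_j+\lambda I)^{-1},\qquad Y=XB,\qquad D=Y\Theta_j^{\mathsf T}.$$
The residual is $X-D\Theta_j=\lambda Y$. If $j=k$, leave the loop.
2. *Pursuit.* Find a $\kappa_j$-plan $\pi$ maximizing $\sum\pi(v,e)|\langle D_v,Y_e\rangle|$, where $D_v$ and $Y_e$ denote columns. Draw $(v,e)$ from $\pi$, and let $\sigma=\pm1$ be the sign of $\langle D_v,Y_e\rangle$. Add $\sigma\omega_j$ to entry $(v,e)$ to obtain $\Theta_{j+1}$.

Ties are broken by a fixed rule. At the end, set to zero every column of $\Theta_k$ that was drawn more than $s$ times.

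There are fewer than $ms$ pursuit steps. Each is a capacitated transportation problem, solvable in strongly polynomial time [23]. The schedule does not depend on the data.

**Note.** Plans have uniform marginals, so the drawn columns are independent, uniform, and independent of $X$. Since $k\le(1-c)ms$ and $s\to\infty$, a given column is set to zero with probability $o(1)$. This adds $o(1)$ to the expected error, and we ignore it from now on.

#### 5.3.3 Analysis

For $x,y$ bounded away from $0$, consider the matrix indexed by $V\cup E$,
$$G(\Theta;x,y)=\begin{pmatrix}xI&\Theta\\-\Theta^{\mathsf T}&yI\end{pmatrix}^{-1}.$$
It has norm at most $1/\min(x,y)$, and
$$G(\Theta_j;1,\lambda)=\begin{pmatrix}I-\Theta_jB\Theta_j^{\mathsf T}&-\Theta_jB\\B\Theta_j^{\mathsf T}&B\end{pmatrix}.$$

Let $J$ have entry $1$ at $(v,e)$, entry $-1$ at $(e,v)$, and zeros elsewhere. Suppose one step adds $\sigma\omega J+\Lambda$ to $G^{-1}$, where $\Lambda$ is diagonal of norm $O(\delta)$. By the Neumann series, the change in $G$ is
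$$G\big(-\sigma\omega J+\omega^2JGJ+W-\Lambda\big)G+O(\omega\delta).\tag6$$
Here $W$ is supported on $\{v,e\}^2$ and has norm $O(\omega^3)$, and the last error is in operator norm. The matrix $JGJ$ has entries $-G_{ee}$, $-G_{vv}$, $G_{ev}$, $G_{ve}$ at positions $(v,v)$, $(e,e)$, $(v,e)$, $(e,v)$ respectively.

We first show that the adaptive choices do not disturb the Marchenko–Pastur law.

**Lemma 8.** *Let $G=G(\Theta_j;1,z)$. Uniformly for $z$ in a compact subset of $(0,\infty)$,*
$$\mathbb E\sum_e\big(G_{ee}-\varphi(t_j,z)\big)^2+\mathbb E\sum_v\big(G_{vv}-\chi(t_j,z)/\alpha\big)^2=o(m).$$

*Proof.* Write $\varphi,\chi$ for the values at $(t_j,z)$. For $i\le j$ put
$$G^i=G\big(\Theta_i;\ 1+(t_j-t_i)\varphi,\ z+(t_j-t_i)\chi\big).$$
By (2), $G^0=\mathrm{diag}(\frac\chi\alpha I,\varphi I)$. Let the vector $u_i$ be the diagonal of $G^i-G^0$. We must show that $\mathbb E|u_j|^2=o(m)$.

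Condition on $X$ and the first $i$ steps. Apply (6) with $\Lambda=-\delta\,\mathrm{diag}(\varphi I,\chi I)$, dropping the index $i$ from $G,\omega,\delta,\rho$. We bound the conditional means in Frobenius norm.

- By (5), $\omega\|\mathbb E\,\sigma J\|_F\le\omega\sqrt{2\rho}=o(\sqrt m\,\delta)$.
- The off-diagonal part of $\omega^2\mathbb EJGJ$ has norm at most $\omega^2\rho\|G\|_F=o(\sqrt m\,\delta)$.
- The diagonal entries of $\omega^2\mathbb EJGJ-\Lambda$ are $\delta(\varphi-\mathbb E[G_{ee}\mid v])$ and $\delta(\chi-\frac nm\mathbb E[G_{vv}\mid e])$. By Jensen's inequality and the uniform marginals, this diagonal has norm at most $C\delta|u_i|+o(\sqrt m\,\delta)$.
- The uniform marginals give $\|\mathbb EW\|=O(\omega^3/m)=O(\omega\delta)$. So $\mathbb EW$ and the last error in (6) have Frobenius norm $o(\sqrt m\,\delta)$.

Hence the conditional mean of $u_{i+1}-u_i$ has norm at most $\delta(C|u_i|+o(\sqrt m))$.

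Next, $(GJG)_{rr}=G_{rv}G_{er}-G_{re}G_{vr}$. The sum of its squares over all $r,v,e$ is $O(m)$. So the conditional second moment of $u_{i+1}-u_i$ is
$$O(\omega^2\rho m+\omega^4+m\delta^2)=o(m\delta).$$
Therefore $\mathbb E|u_{i+1}|^2\le(1+C\delta_i)\mathbb E|u_i|^2+o(m)\delta_i$. Since $u_0=0$ and $\sum\delta_i\le1$, the lemma follows. ∎

We track the ridge loss through
$$\Psi_j=\frac1N\mathrm{tr}(XBX^{\mathsf T}),\qquad\varepsilon_j=w_{t_j}\mathbb E\Psi_j-(1-\beta).$$
Then $\varepsilon_0=0$, and $\varepsilon_j$ measures how far the algorithm is behind schedule.

Let $\mathcal H_j$ be the list of the first $j$ triples $(v,e,\sigma)$. Put $S=\Theta_j^{\mathsf T}\Theta_j$ and, omitting the subscript $t_j$,
$$\Sigma=(\beta I+wB)^{-1}=\beta^{-1}(S+\lambda I)(S+zI)^{-1}.$$
The next lemma says that if the algorithm is on schedule, then the data are still nearly Gaussian given its choices.

**Lemma 9.** *There is a matrix $X^0$, coupled with $(X,\mathcal H_j)$, whose rows given $\mathcal H_j$ are independent $N(0,\Sigma)$, and which satisfies*
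$$\mathbb E\|X-X^0\|_F^2\le\beta^{-1}N(\varepsilon_j+o(1)).$$

*Proof.* Let $\nu$ be the law of $X$ given $\mathcal H_j$, and let $\nu^0$ be the stated Gaussian law. Comparing both densities with the standard Gaussian density gives
$$\mathbb E\,\mathrm{KL}(\nu\|\nu^0)=I(X;\mathcal H_j)+\frac d2\mathbb E\log\det\Sigma+\frac12\mathbb E\,\mathrm{tr}\,X(\Sigma^{-1}-I)X^{\mathsf T},$$
where $I(\cdot\,;\cdot)$ is mutual information. The last term equals $N\varepsilon_j/2$.

Step $i$ has $2nm$ outcomes, each of probability at most $\rho_i$ given $X$ and the past. By the chain rule and (4),
$$I(X;\mathcal H_j)\le\sum_{i<j}\log(2nm\rho_i)\le\frac d2\sum_{i<j}\kappa_i^2+o(ms\ell)=\frac N2\big(F(t_j)+o(1)\big).$$
By Lemma 8,
$$\mathbb E\log\det\Sigma=-m\log\beta-\int_\lambda^z\mathbb E\,\mathrm{tr}(S+yI)^{-1}dy=-m\big(F(t_j)+o(1)\big).$$
The terms in $F$ cancel, so $\mathbb E\,\mathrm{KL}(\nu\|\nu^0)\le\frac N2(\varepsilon_j+o(1))$. Apply (C) for each value of $\mathcal H_j$, using $\|\Sigma\|\le1/\beta$. ∎

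Conversely, nearly Gaussian data keep the algorithm on schedule.

**Lemma 10.** $\varepsilon_k\le o(1)$.

*Proof.* Fix $j<k$ and omit the subscripts $j$ and $t_j$. Write $G=G(\Theta_j;1,\lambda)$, $\chi=\chi(t,\lambda)$ and $\varepsilon^+=\max(\varepsilon_j,0)$. Put
$$\mathsf D=\|D\|_F^2/N,\qquad\mathsf Y=\|Y\|_F^2/N .$$
The linear map $X\mapsto(D,Y)$ has bounded norm, so $\mathbb E\mathsf D$ and $\mathbb E\mathsf Y$ are $O(1)$. Let $(D^0,Y^0)$ be the image of $X^0$ under the same map. The next pair $(v,e)$ is drawn independently of $X^0$, given $X$ and $\mathcal H_j$.

*The drift.* With $\bar X=(0,X)$ we have
$$N\Psi_j=\mathrm{tr}\,\bar XG\bar X^{\mathsf T},\qquad\bar XG=(D,Y),\qquad G\bar X^{\mathsf T}=(-D,Y)^{\mathsf T}.$$
So (6) gives
$$\begin{aligned}N(\Psi_{j+1}-\Psi_j)={}&-2\omega|\langle D_v,Y_e\rangle|+\omega^2\Big(\psi|D_v|^2-\frac\chi\alpha|Y_e|^2\Big)-\delta\dot\lambda\|Y\|_F^2\\&+O(\omega^2\vartheta)\big(|D_v|^2+|Y_e|^2\big)+O(\omega\delta)\|X\|_F^2,\end{aligned}$$
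where $\vartheta=|G_{ee}-\psi|+|G_{vv}-\chi/\alpha|+|G_{ve}|+\omega$.

The variable $\vartheta$ is bounded, and $\mathbb E\vartheta^2=o(1)$ by Lemma 8 and (5). Since $v$ and $e$ are each uniform, $\mathbb E|D^0_v|^4+\mathbb E|Y^0_e|^4=O(d^2)$. Use $|D_v|^2\le2|D_v^0|^2+2|D_v-D_v^0|^2$, and the same for $Y_e$. The Cauchy–Schwarz inequality and Lemma 9 give
$$\mathbb E\,\vartheta\big(|D_v|^2+|Y_e|^2\big)\le Cd\,(\varepsilon^++o(1)).$$
Now $\Psi_j=\mathsf D+\lambda\mathsf Y$, $\omega^2=n\delta$, and $w_{t+\delta}=w(1-\frac\delta{1-t})$. Together with (3), these give
$$\varepsilon_{j+1}-\varepsilon_j\le\delta w\,\mathbb E(\xi\mathsf D+\zeta\mathsf Y)-\frac{2w\omega}N\,\mathbb E|\langle D_v,Y_e\rangle|+C\delta(\varepsilon^++o(1)).\tag7$$

*The gain from pursuit.* Fix $t_*>0$ and suppose $t\ge t_*$. Then $\kappa^2\asymp1/s$, so by (4) the hypotheses of Lemma 6 on $\kappa$ hold. Put
$$b_v=\sqrt{\frac{\alpha w}{d\zeta}}\,D_v,\qquad b_e=\sqrt{\frac w{d\xi}}\,Y_e,$$
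and define $a$ in the same way from $(D^0,Y^0)$.

Given $\mathcal H_j$, the rows of $Y^0$ have covariance
$$B\Sigma B=w^{-1}\big[(S+\lambda I)^{-1}-(S+zI)^{-1}\big],$$
and those of $D^0$ have covariance $\Theta_jB\Sigma B\Theta_j^{\mathsf T}$. By Lemma 8 at $\lambda$ and at $z$, their diagonals are close in mean square to $\xi/w$ and $\zeta/(\alpha w)$. So, given $\mathcal H_j$, the family $a$ is as in Lemma 6, and $\mathbb E\sum(K_{ii}-1)^2=o(n)$.

Since $\kappa^2=m\xi\zeta\delta$ and $n/m\to\alpha$, the first two terms on the right of (7) sum to
$$\delta\,\xi\zeta\,\mathbb E\Big[\|b\|^2-\frac2\kappa\mathrm{val}(b)\Big]+o(\delta).$$
Moreover $\xi\zeta\|b-a\|^2\le C\|X-X^0\|_F^2/N$, with $C$ independent of $t_*$. By Lemmas 6 and 9, this sum is at most $C\delta(\varepsilon^++o(1))$.

For $t<t_*$, the sum is trivially at most $C\delta$. Thus for every $j<k$,
$$\varepsilon_{j+1}\le\varepsilon_j+C\delta_j\big(\varepsilon_j^++\mathbf 1[t_j<t_*]+o(1)\big),$$
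with $C$ independent of $t_*$. Iterating gives $\limsup\varepsilon_k\le Ce^Ct_*$. Let $t_*\to0$. ∎

*Proof of the upper bound in Theorem 7(1).* At step $k$ the error is $\lambda^2\mathsf Y\le\lambda\Psi_k$. By Lemma 10, its expectation is at most
$$\frac{\lambda_T(1-\beta)}{w_T}+o(1)=1-\frac{\alpha T}\beta+o(1)=1-(1-\Delta)T+o(1).$$
Take $\Delta$ close to $\Delta^*$ and $T$ close to $1$. ∎

### 5.4 Meeting the Bound in Fixed Dimension

The notation of this section is independent of Sections 5.1 and 5.3. Fix $\gamma'$ with $\frac s{d-s}<\gamma'<\gamma$. Put
$$h=1/\gamma',\qquad\mu_+=(s-1)(1+h),\qquad\mu_-=d-s(1+h)>0 .$$
Then $\mu_++\mu_-=d-1-h$, and $\alpha'=\mu_-/(\mu_++\mu_-)$ is less than $\alpha$. Fix an integer $b$ with $\alpha'+1/b<\alpha$.

Normalize the data to unit vectors. The dictionary will contain $o(m)$ independent uniform unit vectors, called *base vectors*. For a large integer $M$ put $\epsilon=M^{-\gamma'}$, so that $1/M=\epsilon^h$. The symbol $\lesssim$ hides constants and powers of $\log M$.

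A *block* is a set of $b$ data points with the following property. After at most $\alpha'b+1$ vectors are added to the base, each of the $b$ points is within $\epsilon$ of a span of $s$ vectors. We will cover almost all of the data by disjoint blocks.

To *join* a unit vector $p$ with a unit vector $y$ is to replace $p$ by the direction of $y+tp$, with $t$ uniform in $[\frac14,\frac12]$. A *pool* is a set of $M$ independent uniform unit vectors. For unit vectors put
$$f_\sigma(p,p')=\max(|p\wedge p'|,\epsilon)^{-\sigma}.$$

**Lemma 11.** *Join $p$ with $y$ and $p'$ with $y'$, using independent parameters $t,t'$. Call the results $\tilde p,\tilde p'$.*

1. *If $y=y'$ is uniform and $1\le\sigma\le d-1$, then $\mathbb Ef_\sigma(\tilde p,\tilde p')\lesssim f_{\sigma-1}(p,p')$.*
2. *If $y,y'$ are drawn independently from one fresh pool and $1+h\le\sigma\le d-1$, then $\mathbb Ef_\sigma(\tilde p,\tilde p')\lesssim f_{\sigma-1-h}(p,p')$.*

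*Proof.* Given $t'$, the vector $\tilde p'$ has bounded density on the sphere.

In case 1 put $u=tp-t'p'$. Then $|\tilde p\wedge\tilde p'|\ge\frac23|u\wedge\tilde p'|$. Given $t,t'$, this is at most $r$ with probability $O((r/|u|)^{d-1})$. Summing over dyadic $r$ shows that the conditional mean of $f_\sigma$ is $\lesssim\max(|u|,\epsilon)^{-\sigma}$. Since $|u|\ge\max(|t-t'|,\frac14|p\wedge p'|)$, integration over $t-t'$ gives the claim.

In case 2, the draws coincide with probability $\epsilon^h$. Otherwise $\tilde p$ and $\tilde p'$ are independent, and the mean of $f_\sigma$ is $\lesssim1$. Finally, $1+\epsilon^hf_{\sigma-1}\le2f_{\sigma-1-h}$. ∎

**Lemma 12.** *Given $bM$ data points and $bsM$ base vectors, the maximum number $\nu$ of disjoint blocks satisfies $\mathbb E\nu\gtrsim M$.*

*Proof.* Put $\sigma_0=d-1$. For $j=1,\dots,b$, call step $j$ a *pinning step* if $\sigma_{j-1}-\mu_-\ge h$, and then put $\sigma_j=\sigma_{j-1}-\mu_-$. Otherwise call it an *extension step*, and put $\sigma_j=\sigma_{j-1}+\mu_+$. All $\sigma_j$ lie in $[h,d-1]$. Since $\sigma_b\le\sigma_0$, at most $\alpha'b$ steps are extensions.

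Give each step its own pool of data and its own $s-1$ pools of base vectors. A *run* starts from a uniform unit vector $p_0$ and makes uniform draws, using each pool at most once.

- *Extension.* Join $p_{j-1}$ with a data point and then with $s-2$ base vectors, obtaining a new dictionary vector $p_j$. The data point lies in the span of $p_{j-1}$, $p_j$ and these base vectors. The step has weight $1$.
- *Pinning.* Join $p_{j-1}$ with $s-1$ base vectors in turn, obtaining an auxiliary vector $\tilde p$. Draw a data point $x$. The step has weight $\epsilon^{1-d}\mathbf 1[|x\wedge\tilde p|\le\epsilon]$. Keep $p_j=p_{j-1}$.

Let $W$ be the product of the weights. If $W>0$, the drawn data points form a block. Each weight has conditional mean of order $1$, so $\mathbb EW\gtrsim1$.

Take two independent runs on the same pools, and condition on their drawing the same data point at step $i$. Let $U_j$ be the expected product of the weights of both runs after step $j$, given $(p_j,p_j')$. We claim that
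$$U_j\lesssim f_{\sigma_j-h}(p_j,p_j')\ \text{ for }j\ge i,\qquad U_j\lesssim f_{\sigma_j}(p_j,p_j')\ \text{ for }j<i.$$
This holds for $j=b$, and we argue backwards.

By Lemma 11, passing back through an extension step lowers the exponent by $\mu_+$. If the step is $i$, it lowers the exponent by $\mu_+-h$.

At a pinning step, the product of the two weights has mean $\lesssim1$ if the data points differ. If they coincide, its mean is
$$\lesssim\epsilon^{1-d}\,\mathbf 1[|\tilde p\wedge\tilde p'|\le2\epsilon]\lesssim f_{d-1}(\tilde p,\tilde p').$$
So the mean is $\lesssim f_{d-1-h}(\tilde p,\tilde p')$, or $\lesssim f_{d-1}(\tilde p,\tilde p')$ if the step is $i$. Apply Lemma 11 to the $s-1$ joins. Passing back through the step raises the exponent by $\mu_-$, or by $\mu_-+h$ if the step is $i$. All exponents used are in the ranges allowed by Lemma 11, because $h\le\sigma_j\le d-1$. This proves the claim.

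Since $p_0,p_0'$ are independent, $\mathbb EU_0\lesssim1$. Summing over $i$,
$$\mathbb E\big[WW'\,\mathbf 1[\text{the runs share a data point}]\big]\lesssim1/M .$$

Given the pools, the runs define weights on blocks. Let $Z$ be their total, and let $Z_\cap$ be the total product weight of ordered intersecting pairs. The Motzkin–Straus inequality [12] gives $Z^2\le\nu Z_\cap$. By Cauchy–Schwarz, $\mathbb E\nu\ge(\mathbb EZ)^2/\mathbb EZ_\cap\gtrsim M$. ∎

*Proof of the upper bound in Theorem 7(2).* Put $L=\lfloor e^{\sqrt{\log m}}\rfloor$ and $M=\lfloor m/L^2\rfloor$, and take $bsML=o(m)$ base vectors. Select at random $bM$ data points and $bsM$ base vectors. For this selection, choose uniformly a maximum family of disjoint blocks. By Lemma 12, it covers a given selected point with probability $\theta\gtrsim1$.

Let $c_i$ be the probability that $x_i$ is covered, given all data and base vectors and given that $x_i$ is selected. Conditionally on $x_i$, its mean is $\theta$, by rotation invariance.

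The other data and the base can supply $L$ disjoint selections. Averaging over all ways of doing so writes $c_i$ as an average of means of $L$ conditionally independent $[0,1]$-valued variables [6]. Hence $\mathrm{Var}\,c_i\le1/L$. Since $L$ outgrows every power of $\log m$, whp
$$\sum_i|c_i/\theta-1|=o(m).$$

Give each block a weight equal to $m/(bM\theta)$ times its conditional probability of being chosen. The weights at $x_i$ sum to $c_i/\theta$. The weights at any pair of points sum to at most $bM/(m\theta)=o(1)$. Removing total weight $o(m)$ makes every vertex sum at most $1$. By (E), disjoint blocks cover all but $o(m)$ data points.

Form the dictionary from the base, the added vectors of these blocks, and the uncovered data points. Its size is at most $(\alpha'+1/b+o(1))m\le n$. Every data point has relative error at most $\epsilon=m^{-\gamma'+o(1)}$. Let $\gamma'\to\gamma$. ∎

## 6 Application: Dictionary Size for a Prescribed Error

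### 6.1 Comparison with Related Problems

Table 1 places the theorem between the two cases studied before. As $\alpha\to0$, its formulas tend to those for a dictionary chosen in advance. The error they predict vanishes as $\alpha$ approaches the threshold for exact representation.

| | Dictionary chosen in advance | Learned, approximate (this paper) | Learned, exact [18] |
|---|---|---|---|
| High dimension | mean squared error $e^{-2R}$ [1, 17, 24] | $\mathrm{kl}(1-\alpha\Vert\mathrm{err})\to2R$ | needs $n\ge(1-o(1))m$ |
| Fixed dimension | root mean squared error $\Omega(n^{-s/(d-s)})$, by volume | $\sqrt{\mathrm{err}}=m^{-\gamma+o(1)}$ | needs $n\ge\frac{d-s}{d-1}m$ |

*Table 1: Sparse representation of Gaussian data.*

**Example.** Let $R=\frac12$ and $n=m/2$. A dictionary chosen in advance has limiting error at least $e^{-1}\approx0.368$. Using the first half of the data as the dictionary gives at least $e^{-1}/2\approx0.184$. The optimum is
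$$\Delta^*=\tfrac12\big(1-\sqrt{1-e^{-2}}\big)\approx0.035 .$$
So in the limit, an efficient algorithm explains about $96.5\%$ of the variance of pure noise.

### 6.2 Tight Bounds on Dictionary Size

The error is nonincreasing in $n$. Both $\Delta^*$ and $\gamma$ are continuous and strictly monotone in $\alpha$. So Theorem 7 can be inverted.

**Corollary 13 (High dimension).** *Let $s\to\infty$, $\log(m/s)/\log\log m\to\infty$ and $s\log(m/s)/d\to R$. For $0<\Delta<e^{-2R}$, whp the smallest dictionary with mean squared error at most $\Delta$ has size $(\alpha+o(1))m$, where $\alpha\in(0,1-\Delta)$ solves $\mathrm{kl}(1-\alpha\|\Delta)=2R$. For $\Delta\ge e^{-2R}$, its size is $o(m)$.*

**Corollary 14 (Fixed dimension).** *Fix $2\le s<d$ and $\gamma>\frac s{d-s}$. Whp the smallest dictionary with root mean squared error at most $m^{-\gamma}$ has size*
$$\Big(\frac{(d-s)\gamma-s}{(d-1)\gamma-1}+o(1)\Big)m .$$
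*For $\gamma\le\frac s{d-s}$, its size is $o(m)$.*

The coefficient is strictly less than $\frac{d-s}{d-1}$ and tends to it as $\gamma\to\infty$. So the lower bound of [18] persists asymptotically for errors below every power of $1/m$, and fails at every polynomial precision. For instance, $m$ random points in the projective plane need at least $m/2$ dictionary points for exact incidence with lines. With $m/3$ dictionary points, they can be fitted to within $m^{-5+o(1)}$.

## 7 Open Questions

Theorem 7 does not cover all growth rates of $s$ and $d$. The algorithm of Section 5.3 needs many small steps for each data point, and the construction of Section 5.4 ignores constant factors in the error.

**Question 1.** Does the formula of Section 2 hold when $s\ge2$ is fixed and $d$ is proportional to $\log n$? What replaces it when $s$, $d$ and $n$ are all proportional?

The analysis of the algorithm uses the randomness of the data at every step.

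**Question 2.** Are Gaussian data the hardest to fit? That is, in the high-dimensional regime, does every $X$ with $\|X\|_F^2\le N$ satisfy $\mathrm{err}(X)\le\Delta^*+o(1)$?

## 8 Conclusion

We determined how well random pins can be approximately realized when the hypergraph is free to be chosen. In both regimes, the answer balances the excess of incidence constraints against the number of hypergraphs. This gives tight bounds on dictionary size at a prescribed error. In high dimension it also shows that the global optimum of dictionary learning on Gaussian data can be approached in polynomial time.

## References

1. M. Akçakaya and V. Tarokh, A frame construction and a universal distortion bound for sparse representations, *IEEE Trans. Signal Process.* 56 (2008).
2. E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989. For tangent cones see also [7].
3. K. Engan, S. O. Aase and J. H. Husøy, Method of optimal directions for frame design, *ICASSP* (1999).
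4. A. Gray, *Tubes*, 2nd ed., Birkhäuser, 2004.
5. J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* 24 (1983).
6. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
7. H. Whitney, Tangents to an analytic variety, *Ann. of Math.* 81 (1965).
8. H. Jeong and Y.-H. Kim, Sparse linear representation, arXiv:0905.1990.
9. J. Kahn, A linear programming perspective on the Frankl–Rödl–Pippenger theorem, *Random Structures Algorithms* 8 (1996).
10. S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* 41 (1993).
11. A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *FOCS* (2019).
12. T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* 17 (1965).
13. R. Mulayoff and T. Michaeli, On the minimal overcompleteness allowing universal sparse representation, arXiv:1804.04897.
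14. Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima, Sparse approximation based on a random overcomplete basis, arXiv:1510.02189.
15. R. I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, *Electron. Commun. Probab.* 15 (2010).
16. R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* 316 (1993).
17. C. E. Shannon, Coding theorems for a discrete source with a fidelity criterion, *IRE Nat. Conv. Rec.* 7 (1959).
18. M. Sitharam, M. Tarifi and M. Wang, Combinatorial rigidity of incidence systems and application to dictionary learning, arXiv:1603.04109.
19. P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
20. E. Subag, Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math.* 74 (2021).
21. M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).
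22. A. M. Tillmann, On the computational intractability of exact and approximate dictionary learning, arXiv:1405.6664.
23. É. Tardos, A strongly polynomial minimum cost circulation algorithm, *Combinatorica* 5 (1985). For the generalization bounds of Section 1: D. Vainsencher, S. Mannor and A. M. Bruckstein, The sample complexity of dictionary learning, arXiv:1011.5395.
24. R. Venkataramanan, T. Sarkar and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, *IEEE Trans. Inform. Theory* 60 (2014).
25. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968).
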